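\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ch}{ch}

\title{\bf Five-Coloring Planar Graphs in $O(\log\log n)$ Rounds\\ of Low-Space MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

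\begin{document}
\maketitle

\begin{abstract}
Grunau, Latypov, Maus, Pai and Uitto [DISC'23] $3$-color forests deterministically in $O(\log\log n)$ rounds of low-space massively parallel computation (\mpc) with linear global space. We achieve the same bounds, also deterministically, for $5$-coloring planar graphs, $4$-coloring triangle-free planar graphs, $3$-coloring planar graphs of girth at least five, and $t$-coloring $K_t$-minor-free graphs for $t\in\{3,4,5\}$. Forests are the case $t=3$. The algorithms work for list coloring and need no embedding. Under the 1 vs 2 cycle conjecture, no $o(\log n)$-round algorithm can save a color in any of these cases.

The main tool is a graph exponentiation procedure for graphs that exclude a fixed minor. It copes with unbounded degrees in linear space, and it keeps its progress when nodes are deleted. On such graphs, it turns any local, monotone peeling rule that removes a constant fraction of the nodes per step into an $O(\log\log n)$-round algorithm that computes a decomposition into $O(\log n)$ layers.
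\end{abstract}

\tableofcontents

\section{Introduction}

Coloring forests with a constant number of colors is well understood in low-space \mpc \cite{GGJ20,LU21,GLMPU23}. The strongest result is due to Grunau, Latypov, Maus, Pai and Uitto \cite{GLMPU23}. They compute a $3$-coloring, and from it a maximal independent set (MIS) and a maximal matching, deterministically in $O(\log\log n)$ rounds and $O(n)$ global space. We extend their theorem to planar and minor-free graphs with the same round and space bounds.

In $k$-list-coloring, each node has a list of $k$ colors and must receive one of them. Let $\ch(t)$ be the largest list chromatic number of a $K_t$-minor-free graph.

\begin{theorem}\label{thm:main}
For each of the following graph classes there is a deterministic low-space \mpc algorithm that solves $k$-list-coloring in $O(\log\log n)$ rounds with $O(n)$ global space.
\begin{enumerate}[label=(\alph*)]
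\item Planar graphs with $k=5$, triangle-free planar graphs with $k=4$, and planar graphs of girth at least five with $k=3$.
\item $K_t$-minor-free graphs with $k=t$, for $t\in\{3,4,5\}$.
\item $K_t$-minor-free graphs with $k=13\max\{\ch(t),\lceil 31(t+1)/2\rceil\}$, for any fixed $t$.
\item Graphs of girth at least $8-k$ that embed in a fixed surface, for $k\in\{3,4,5\}$. Here the algorithm either returns a coloring or correctly reports that none exists.
\end{enumerate}
The input is promised to lie in the class, and no embedding is given.
\end{theorem}

The coloring theorem of \cite{GLMPU23} is the case $t=3$ of (b), with identical lists. It is also contained in the last case of (a). According to recent preprints, $\ch(t)=O(t)$ \cite{OAI26,GX26}, which makes the number of colors in (c) linear in $t$. Our proofs do not use this. MIS and maximal matching follow within the same bounds, but for these two problems that was already known \cite{FGG23}.

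The numbers of colors in (a) and (b) are conditionally optimal, even for much slower algorithms.

\begin{proposition}\label{prop:lower}
Assume the 1 vs 2 cycle conjecture. In each case of Theorem~\ref{thm:main}(a) and (b), no low-space \mpc algorithm with polynomial global space finds a $(k-1)$-coloring in $o(\log n)$ rounds on all $(k-1)$-colorable inputs with probability at least $2/3$.
\end{proposition}

The closest earlier algorithms that apply to planar graphs are designed for graphs of small arboricity $\alpha$. Ghaffari and Grunau \cite{GG25} use $O(\alpha\log\log n)$ colors and $\poly(\log\log n)$ rounds. Mitrovi\'c, Pan and Sheu \cite{MPS26} use at most $(2+\eps)(s+1)\alpha+1$ colors and $O(\log^{1/(s+2)}n\cdot\poly(\log\log n))$ rounds, for a parameter $s$. Both algorithms are randomized, and neither reaches a constant number of colors in $\poly(\log\log n)$ rounds. For $5$-coloring planar graphs without a given drawing, the best bound we know from the literature is $O(\log n)$, by direct simulation of Postle's distributed algorithm \cite{Pos19}.

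\subsection{\mpc Model and Speeding Up \local Algorithms}

In the \mpc model \cite{KSV10}, the input is spread over machines that exchange messages in synchronous rounds. In the \emph{low-space} regime, a machine can store, send and receive $O(n^\delta)$ words per round, where $\delta\in(0,1)$ is an arbitrary constant. A word has $O(\log n)$ bits and holds an identifier or a color. The \emph{global space} is the memory of all machines together. As in \cite{GLMPU23}, local computation is free. The \emph{1 vs 2 cycle conjecture} says that no randomized low-space algorithm with polynomial global space can tell one $n$-cycle from two $n/2$-cycles in $o(\log n)$ rounds with high probability.

\subparagraph*{Coloring Sparse Graphs in \local.}
In the \local model, nodes exchange unbounded messages with their neighbors. Repeatedly removing the nodes of degree at most six, and coloring them in reverse order, gives a $7$-coloring of a planar graph in $O(\log n)$ rounds. Lowering the threshold to five is too slow, as a triangular grid shows. Algorithms with fewer colors therefore remove larger configurations \cite{ABBE18,CM19,Pos19}. Postle \cite{Pos19} proved that a constant fraction of every planar graph lies in constant-size, constant-degree subgraphs to which every $5$-list-coloring of the rest extends. Moore, Postle and Turner \cite{MPT22} proved analogues for excluded minors. We use these structural results as they are. Our contribution is to carry out the removal exponentially faster.

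\subparagraph*{Graph Exponentiation.}
If there is enough memory, all nodes can collect their $r$-hop neighborhoods in $O(\log r)$ rounds by repeated doubling \cite{LW10}. With unbounded degrees there is not enough memory. The balanced exponentiation of \cite{GLMPU23} handles forests by letting a node ignore one of its branches, which relies on paths being unique. The algorithms of \cite{GG25,MPS26} ignore several branches, repeatedly, and pay for them with additional colors.

\subsection{Technical Contribution}

A \emph{peeling rule} specifies which connected sets of constant size and constant degree may be removed from a graph. It has to be local, monotone under node deletion, and applicable to a constant fraction of the nodes. A \emph{pocket decomposition} arranges all but a constant number of nodes in layers that the rule allows us to remove one after the other. Section~\ref{sec:pockets} has the formal definitions.

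\begin{theorem}\label{thm:decomp}
Fix $h$ and $C$. Given a $K_h$-minor-free graph and a peeling rule for it with constant $C$, a deterministic low-space \mpc algorithm computes a pocket decomposition with $L=O(\log n)$ layers in $O(\log\log n)$ rounds and $O(n)$ global space. There is a constant $c>0$ such that, for all $\ell\le L$, at most $2^{-c(\ell-1)}n$ nodes lie outside the first $\ell-1$ layers.
\end{theorem}

\subparagraph*{Tiered Exponentiation.}
The theorem rests on the following statement, made precise in Lemma~\ref{lem:exp}.

\medskip
\noindent\emph{Suppose that a $K_h$-minor-free graph shrinks in phases, from $n/B$ nodes to $n/B^{1+\gamma}$ nodes for a small constant $\gamma$. After preprocessing, $O(1)$ rounds per phase suffice to give the remaining nodes their $\Omega(\log B)$-hop neighborhoods in the remaining graph minus some $n/B^{1+\Omega(1)}$ exceptional nodes.}

\subsection{The Method in a Nutshell}

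When $n/B$ nodes remain, each of them can use $B$ words. If the nodes know their neighborhoods as above, they can simulate $\Omega(\log B)$ peeling steps, which shrinks the graph by a factor $B^{\Omega(1)}$. So $O(\log\log n)$ phases are enough. There are two obstacles. The neighborhoods must be kept small by giving up on only few nodes. Also, there is no time to restart the exponentiation in each phase, although the nodes given up on in one phase may make up much of the next.

We store short walks explicitly and lengthen them by concatenation. A node that lies on too many stored walks becomes a \emph{hub}, and walks are cut at hubs. In a minor-free graph, if no node lies on more than $\theta$ walks and few walks share both ends, then there are only about $\sqrt\theta$ walks per endpoint. Hence we can lower the threshold to $\theta^{2/3}$ while creating few new hubs. A constant number of such steps undoes the growth caused by concatenation.

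The part of a walk between two hubs is kept. It moves to the next \emph{tier}, which has fewer endpoints and more memory per endpoint. All tiers work at the same time. A potential function shows that each tier has done its exponentiation by the time the peeling needs it.

Only few walks can be kept between two given nodes, and those may later be hit by hubs that are not yet known. We keep a subfamily that tolerates $O(r)$ node deletions, where $r$ is the current radius. This suffices because every node set has a slightly larger superset that can be entered, within $r$ steps from any given node, at only $O(r)$ points. The algorithm never computes this superset.

\subsection{Further Related Work}

\subparagraph*{Borrowed Ideas.}
Peeling conservatively inside local views, and merging the results by taking the earliest removal time, comes from \cite{GLMPU23}. Doubly exponential memory budgets were used for connectivity in \cite{ASSWZ18}, and our potential is inspired by the level-based analysis of Behnezhad et al.\ \cite{BDELM19}. Ghaffari, Grunau and Jin \cite{GGJ20} pipeline the phases of a degree reduction to save a $\log\log n$ factor. From graph theory we use representative families \cite{Bol65,Mon85}, the closure lemma of Drange et al.\ \cite{DDF16}, and weak coloring numbers \cite{HOQRS17}.

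\subparagraph*{Embedded Inputs.}
If a planar graph comes with a geometric drawing, many problems can be solved in $O(1)$ rounds \cite{HT22,CZ23}. That setting is much easier than ours. For instance, it allows connectivity in $O(1)$ rounds.

\subparagraph*{Round Lower Bounds.}
As noted in \cite{GLMPU23}, the 1 vs 2 cycle conjecture implies that component-stable algorithms need $\Omega(\log\log n)$ rounds to $3$-color forests \cite{GKU19,CDP21}. We prove no new lower bound for the palettes of Theorem~\ref{thm:main}.

\subsection{Outline}

Section~\ref{sec:pockets} defines pocket decompositions. Section~\ref{sec:mpcdecomp} computes them, using tiered exponentiation as a black box. Section~\ref{sec:coloring} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}. Section~\ref{sec:exp} presents and analyzes tiered exponentiation.

\section{Preliminaries and Notation}

The input $G=(V,E)$ is a simple $K_h$-minor-free graph on $n$ nodes, where $h\ge4$ is fixed. For $v\in U\subseteq V$, let $\deg_U(v)$ be the degree of $v$ in $G[U]$. The length of a path or walk is its number of edges. Logarithms are binary.

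Constants may depend on $\delta$, $h$, $k$ and the constant $C$ of the peeling rule, and we do not optimize them. We assume that $n$ exceeds a sufficiently large constant, since smaller inputs fit on one machine. By Mader's theorem \cite{Mad67}, we can fix an integer $\xi\ge2$ such that every non-empty $K_h$-minor-free graph $H$ has fewer than $\xi|V(H)|/2$ edges.

Sorting and prefix sums take $O(1)$ deterministic rounds and linear space \cite{Goo99,GSZ11}. With them we can, in $O(1)$ rounds, aggregate records by key, answer a batch of lookups, and list all pairs of records with equal keys. The space is linear in the size of the input and the output.

\section{Pocket Decompositions}\label{sec:pockets}

Let $C\ge2$ be an integer. Following \cite{Pos19}, a non-empty set $A\subseteq U$ is a \emph{$C$-pocket of $U$} if $G[A]$ is connected, $|A|\le C$, and $\deg_U(v)\le C$ for all $v\in A$.

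\begin{definition}[Peeling Rule]
A \emph{peeling rule for $G$ with constant $C$} declares, for every $U\subseteq V$, some $C$-pockets of $U$ to be \emph{removable in $U$}, subject to three conditions.
\begin{enumerate}[label=(R\arabic*)]
\item Whether $A$ is removable in $U$ is a function, known to all machines, of $G[A]$ and the degrees $(\deg_U(v))_{v\in A}$.
\item If $A$ is removable in $U$ and $U'\subseteq U$, then every component of $G[A\cap U']$ is removable in $U'$.
\item If $|U|>C$, then at least $|U|/C$ nodes lie in sets that are removable in $U$.
\end{enumerate}
\end{definition}

\begin{definition}[Pocket Decomposition]
A \emph{pocket decomposition} is a partition $V=V_1\sqcup\dots\sqcup V_L\sqcup V_\infty$ into possibly empty sets such that $|V_\infty|\le C$ and each \emph{layer} $V_\ell$, $1\le\ell\le L$, is a union of sets that are removable in $V_{\ge\ell}:=V_\ell\cup\dots\cup V_L\cup V_\infty$.
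\end{definition}

For example, suppose that all subgraphs of $G$ have average degree at most an integer $d\ge1$. Removing single nodes of degree at most $d$ is then a peeling rule with $C=d+1$. Taking $V_\infty$ as a last layer, we get an $H$-decomposition \cite{BE10}, in which each node has at most $d$ neighbors in its own and later layers. We can take $d=2$ for forests and $d=6$ for planar graphs.

A machine sees only a part $S$ of the current node set $U$. The \emph{conservative peeling of $U$ inside $S\subseteq U$} is the sequence
\[
U^S_0=U,\qquad U^S_s=U^S_{s-1}\setminus\bigcup\{A\subseteq S \mid A\text{ is removable in }U^S_{s-1}\}.
\]
Nodes outside $S$ are never removed. Hence, by (R1), the removal times can be computed from $G[S]$ and the degrees $\deg_U(v)$ for $v\in S$. The next lemma extends the closure under minima from \cite{GLMPU23} to peeling rules.

\begin{lemma}[Merging]\label{lem:merge}
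Let $S_v\subseteq U$ for each $v\in U$, and put $W_s=\bigcap_{v\in U}U^{S_v}_s$. For every $s\ge1$, the set $W_{s-1}\setminus W_s$ is a union of sets that are removable in $W_{s-1}$.
\end{lemma}

\begin{proof}
Let $x\in W_{s-1}\setminus W_s$. For some $S=S_v$ we have $x\in U^S_{s-1}\setminus U^S_s$. So $x$ lies in a set $A$ that is removable in $U^S_{s-1}\supseteq W_{s-1}$ and disjoint from $U^S_s\supseteq W_s$. By (R2), the component of $x$ in $G[A\cap W_{s-1}]$ is removable in $W_{s-1}$. It is contained in $W_{s-1}\setminus W_s$.
\end{proof}

\section{Pocket Decomposition in \mpc}\label{sec:mpcdecomp}

\subparagraph*{High Level Overview.}
We alternate between two steps. First, every remaining node $v$ obtains a set $S_v$, its \emph{view}. Then we peel inside all views and merge the results. The views come from the following lemma, which is proved in Section~\ref{sec:exp}.

\begin{lemma}[Tiered Exponentiation]\label{lem:exp}
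There is a constant $\eta=\eta(h,\delta)>0$ such that the following holds for every constant $\gamma\in(0,\eta]$. Put
\[
B_i=(\log n)^{(1+\gamma)^i},\qquad n_i=n/B_i,\qquad r_i=\lfloor\eta\log B_i\rfloor .
\]
There is a deterministic low-space \mpc procedure that receives non-empty node sets $U_0\supseteq U_1\supseteq\cdots$ with $|U_i|\le n_i/2$, one at a time. Each set may depend on the earlier answers. The procedure answers $U_i$ with sets $S_v\subseteq U_i$, for $v\in U_i$, such that
\begin{enumerate}
\item $|S_v|\le B_i^{\delta/2}$ for all $v\in U_i$, and
\item there is a set $Y$ with $|Y|\le n_iB_i^{-\eta}$ such that, for all $v\in U_i\setminus Y$, the set $S_v$ contains every node within distance $r_i$ of $v$ in $G[U_i\setminus Y]$.
\end{enumerate}
It uses $O(n)$ global space, $O(\log\log n)$ rounds for $U_0$, and $O(1)$ rounds for each later set.
\end{lemma}

\subsection{Progress of Conservative Peeling}

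Such views guarantee progress even though the algorithm does not know $Y$.

\begin{lemma}\label{lem:peel}
In the setting of Lemma~\ref{lem:merge}, let $Y\subseteq V$. Suppose that for all $v\in U\setminus Y$, the set $S_v$ contains every node within distance $r$ of $v$ in $G[U\setminus Y]$. Then, for $\tau=\lfloor r/C\rfloor$,
\[
|W_\tau|\le\max\bigl\{C,\;2^{-\tau/C}|U|+C^{C+1}|Y|\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $I_s=U_s^{U\setminus Y}$ be the peeling in which only $Y$ is protected. All distances below are measured in $G[U\setminus Y]$. Fix $v\in U\setminus Y$ and write $S=S_v$. We show by induction on $s$ that
\begin{equation}\label{eq:dominate}
\text{if $w\in U\setminus I_s$ is within distance $r-sC$ of $v$, then $w\notin U^S_s$.}
\end{equation}
For $s=0$ there is no such $w$. Let $s\ge1$. We may assume $w\in U^S_{s-1}$, and then $w\in I_{s-1}$ by induction. So $w$ lies in a set $A\subseteq U\setminus Y$ that is removable in $I_{s-1}$.

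Let $N$ consist of $A$ and its neighbors in $U$. The nodes of $N\setminus Y$ are within distance $C$ of $w$, and the nodes of $N\cap Y$ belong to $I_{s-1}$. Thus $A\subseteq S$, and induction gives $N\cap U^S_{s-1}\subseteq I_{s-1}$.

Put $U'=U^S_{s-1}\cap I_{s-1}$. By (R2), the component $A'$ of $w$ in $G[A\cap U']$ is removable in $U'$. Its nodes have the same degrees in $U'$ as in $U^S_{s-1}$, so by (R1) it is also removable in $U^S_{s-1}$. As $A'\subseteq S$, this proves \eqref{eq:dominate}. Taking $w=v$, for every $v\in U\setminus I_\tau$, gives $W_\tau\subseteq I_\tau$.

It remains to bound $|I_\tau|$. The $C$-pockets of $I_{s-1}$ that contain a given node cover at most $1+C+\dots+C^{C-1}\le C^C$ nodes. So if $|I_{s-1}|>C$, then (R3) gives
\[
|I_s|\le(1-1/C)|I_{s-1}|+C^C|Y|.
\]
Iterating this and using $1-1/C\le2^{-1/C}$ proves the lemma.
\end{proof}

\subsection{The Algorithm}

We use Lemma~\ref{lem:exp} with $\gamma=\eta/(2C^2)$, and we put $\tau_i=\lfloor r_i/C\rfloor$.

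\begin{algorithm}[H]
\caption{Pocket decomposition.}\label{alg:decomp}
\begin{algorithmic}[1]
\State $U\gets V$
\While{$|U|>n_0/2$}
\State Output the union of all sets removable in $U$ as the next layer, and delete it from $U$.
\EndWhile
\State $U_0\gets U$; $i\gets0$
\While{$|U_i|>C$}\Comment{phase $i$}
\State Pass $U_i$ to the procedure of Lemma~\ref{lem:exp} and obtain views $S_v$.
\State Compute $W_0,\dots,W_{\tau_i}$ as in Lemma~\ref{lem:merge}, with $U=U_i$.
\State Output $W_0\setminus W_1,\dots,W_{\tau_i-1}\setminus W_{\tau_i}$ as the next layers.
\State $U_{i+1}\gets W_{\tau_i}$; $i\gets i+1$
\EndWhile
\State $V_\infty\gets U_i$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
By (R3), the first loop of Algorithm~\ref{alg:decomp} has $O(\log\log n)$ iterations. Each takes $O(1)$ rounds and $O(n)$ space, because it only explores $C$-hop neighborhoods in the subgraph induced by the nodes of degree at most $C$.

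Suppose that $|U_i|\le n_i/2$ at the start of phase $i$, as is the case for $i=0$. Since $\tau_i\ge(\eta/C)\log B_i-2$, we have $2^{-\tau_i/C}\le2B_i^{-2\gamma}$. By Lemmas~\ref{lem:exp} and~\ref{lem:peel}, either $|U_{i+1}|\le C$ and the loop ends, or
\[
|U_{i+1}|\le n_iB_i^{-2\gamma}+C^{C+1}n_iB_i^{-\eta}\le n_iB_i^{-\gamma}/2=n_{i+1}/2 .
\]
So all calls to Lemma~\ref{lem:exp} are legal. Moreover, phase $i$ is executed only if $B_i\le n$, so there are $O(\log\log n)$ phases. By Lemma~\ref{lem:merge}, the output is a pocket decomposition.

In phase $i$ we look up all pairs of nodes of $S_v$ in the edge list. This takes $|S_v|^2\le B_i^\delta\le n^\delta$ lookups per view and at most $n_iB_i^{\delta}\le n$ in total. We then place $G[S_v]$ and the degrees of its nodes in $G[U_i]$ on one machine, which peels locally. Each node takes the earliest of its removal times. Thus, apart from the call for $U_0$, a phase takes $O(1)$ rounds and $O(n)$ space.

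The numbers $\log B_i$ grow geometrically from $\log B_0=\log\log n$. Hence a layer created in phase $i$ has index $\ell=O(\log B_i)$. This gives $L=O(\log n)$ and $|V_{\ge\ell}|\le n/B_i\le2^{-\Omega(\ell)}n$. For the layers of the first loop, (R3) gives $|V_{\ge\ell}|\le(1-1/C)^{\ell-1}n$.
\end{proof}

\section{Coloring, MIS, and Matching}\label{sec:coloring}

Following \cite{Pos19}, a non-empty set $A\subseteq U$ is \emph{$k$-deletable in $U$} if $G[A]$ can be colored from any lists $\Lambda$ that satisfy
\[
|\Lambda(v)|\ge k-|N(v)\cap(U\setminus A)|\qquad\text{for all }v\in A.
\]
We call $G$ \emph{$(k,C)$-reducible} if, for every $U\subseteq V$ with $|U|>C$, at least $|U|/C$ nodes lie in $k$-deletable $C$-pockets of $U$. This property is preserved when $C$ is increased.

\begin{lemma}\label{lem:rule}
If $A$ is $k$-deletable in $U$ and $U'\subseteq U$, then each component $A'$ of $G[A\cap U']$ is $k$-deletable in $U'$. Consequently, in a $(k,C)$-reducible graph the $k$-deletable $C$-pockets form a peeling rule.
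\end{lemma}

\begin{proof}
For $v\in A'$ we have $N(v)\cap(U'\setminus A')\subseteq N(v)\cap(U\setminus A)$. So lists that are large enough for $A'$ in $U'$, together with any lists of size $k$ on $A\setminus A'$, are large enough for $A$ in $U$. Color $A$ and restrict the coloring to $A'$. This also gives (R2). Conditions (R1) and (R3) hold by definition.
\end{proof}

\begin{theorem}\label{thm:color}
Fix $h$, $k$ and $C$. Given a $(k,C)$-reducible $K_h$-minor-free graph with lists of size $k$, a deterministic low-space \mpc algorithm finds a list coloring, or reports that there is none, in $O(\log\log n)$ rounds and $O(n)$ global space.
\end{theorem}

\begin{proof}
Compute a pocket decomposition by Theorem~\ref{thm:decomp}. One machine tries to color $G[V_\infty]$. If this is impossible, then $G$ has no list coloring. Otherwise we extend the coloring as follows.

\emph{A schedule.} This step adapts the one in \cite{Pos19}. Each graph $G[V_\ell]$ has maximum degree at most $C$. In $O(1)$ rounds, every $v\in V_\ell$ finds a pocket $A_v\subseteq V_\ell$ that contains $v$ and is removable in $V_{\ge\ell}$. In $O(\log^*n)$ rounds, Linial's algorithm \cite{Lin92} computes labels $\chi(v)\in\{0,\dots,p-1\}$, with $p=O(1)$, such that distinct nodes within distance $2C$ in $G[V_\ell]$ have distinct labels. All layers are handled in parallel.

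Give $A_v$ the \emph{time} $p\ell+\chi(v)$. Pockets of distinct nodes with the same time are disjoint and non-adjacent. The \emph{part} $A'_v$ consists of the nodes of $A_v$ that lie in no pocket of smaller time, and it inherits the time of $A_v$. The non-empty parts partition $V\setminus V_\infty$, and adjacent parts have different times.

\emph{A canonical coloring.} Process the parts by decreasing time. Give each part the lexicographically first list coloring that is compatible with its colored neighbors. Such a coloring exists. Indeed, when $A'_v$ is processed, with $v\in V_\ell$, all colored neighbors of $A'_v$ lie in $V_{\ge\ell}\setminus A_v$. After deleting their colors from the lists of $A'_v$, we can still color the deletable set $A_v$, and we restrict that coloring to $A'_v$.

Draw an arc from each part to every adjacent part of larger time. Out-degrees are at most $C^2$. The canonical coloring of a part is determined by the colorings of its out-neighbors and by $O(1)$ words of data: its lists, its edges to $V_{\ge\ell}$, and the coloring of $V_\infty$.

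\emph{Computing it.} For a constant $\sigma>0$, let $\ell_1=1$ and $\ell_{b+1}=\ell_b+\lceil\sigma\ell_b\rceil$. Block $b$ consists of the layers $\ell_b,\dots,\ell_{b+1}-1$. There are $O(\log\log n)$ blocks. A directed path inside block $b$ has fewer than $p\lceil\sigma\ell_b\rceil$ arcs. So a part reaches at most $d_b=(C^2+1)^{p\lceil\sigma\ell_b\rceil}$ parts of its block. Choose $\sigma$ so small that $d_b^2=O(2^{c\delta\ell_b/2})$, where $c$ is the constant of Theorem~\ref{thm:decomp}.

In all blocks in parallel, every part collects the data of the parts it reaches within its block. This takes $O(\log\log n)$ doubling steps and $O(d_b^2)$ words per part. A non-empty block has $2^{c(\ell_b-1)}\le n$, so $d_b^2=O(n^{\delta/2})$. The global space is
\[
\sum_b2^{-c(\ell_b-1)}n\cdot O(d_b^2)=O(n).
\]
Finally, we go through the blocks from last to first. Each part looks up the colors of the nodes in later blocks that are adjacent to its collected parts, and computes its canonical coloring locally. This takes $O(1)$ rounds per block.
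\end{proof}

\subsection{Planar and Minor-Free Graphs}

We need three known results. The numbering refers to the arXiv versions.

\begin{fact}[{\cite[Theorem 2.7 and Lemma 3.1]{Pos19}}]\label{fact:surface}
For every surface there is a constant $C$ such that, for $k\in\{3,4,5\}$, every graph of girth at least $8-k$ that embeds in the surface is $(k,C)$-reducible.
\end{fact}

\begin{fact}[{\cite[Theorems 2.1, 2.7, 2.14 and 3.3]{MPT22}}]\label{fact:mpt}
Let $t$ and $k$ be as in Theorem~\ref{thm:main}(b) or (c). There is a constant $c_t$ with the following property. If $H$ is $K_t$-minor-free and a non-empty set $X\subseteq V(H)$ meets every $k$-deletable set of $H$, then $|V(H)|\le c_t|X|$.
\end{fact}

\begin{fact}[{\cite[Corollary 4.3]{Pos19}}]\label{fact:sep}
For all $t$ and $\beta>0$ there is a constant $C$ such that every $K_t$-minor-free graph $H$ has a set $X$ of at most $\beta|V(H)|$ nodes for which all components of $H-X$ are $C$-pockets of $H$.
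\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Graphs on a fixed surface exclude a fixed clique minor, so (d) follows from Fact~\ref{fact:surface} and Theorem~\ref{thm:color}. In the planar cases a coloring always exists, by \cite{Tho94,Tho95} for $k=5$ and $k=3$ and by degeneracy for $k=4$. This gives (a).

For (b) and (c), let $U\subseteq V$ with $|U|\ge3c_t$. Apply Fact~\ref{fact:sep} to $G[U]$ with $\beta=1/(3c_t)$, and let $X$ and $C$ be the resulting set and constant. Let $D$ be the union of the $k$-deletable $C$-pockets of $U$. If a $k$-deletable set avoids $X$, then by Lemma~\ref{lem:rule} its components are $k$-deletable $C$-pockets, so it lies in $D$. Thus $X\cup D$ meets every $k$-deletable set. Adding one node to ensure that this set is non-empty, we get from Fact~\ref{fact:mpt} that
\[
|U|\le c_t(|X|+|D|+1)\le\tfrac23|U|+c_t|D|.
\]
Hence $|D|\ge|U|/(3c_t)$, and $G$ is $(k,C')$-reducible for a constant $C'$. Theorem~\ref{thm:color} applies. A coloring exists by degeneracy for $t\le4$, by \cite{Skr98} for $t=5$, and by the definition of $\ch(t)$ in (c).
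\end{proof}

\subsection{MIS and Maximal Matching}

The reductions used in \cite{GLMPU23} apply to every $K_h$-minor-free graph. Take a coloring with $O(1)$ colors from Theorem~\ref{thm:main}(c). Going through the color classes greedily gives an MIS in $O(1)$ rounds.

For a matching, orient each edge towards the later layer, with $V_\infty$ last and ties broken by identifiers. Out-degrees are at most $C$. For each color in turn, repeat the following $C$ times. Every unmatched node of that color proposes to an unmatched out-neighbor, if it has one, and every recipient accepts one proposal. Afterwards no unmatched node has an unmatched out-neighbor, so the matching is maximal.

\subsection{Optimality of the Number of Colors}

The obstructions below are of the kind used for \local lower bounds in \cite{ABBE18,CM19}. The reduction does not assume component stability.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
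Take a 1 vs 2 cycle instance on $n$ nodes and delete one edge. The resulting graph $H$ is either a path, or a path together with a cycle of length $n/2$. Choose an edge $e$ of $H$ uniformly at random. In the second case, $e$ lies on the cycle with probability at least $1/2$. We build in $O(1)$ rounds a graph $H'$ on $O(n)$ nodes with two properties. If $H$ is a path, then $H'$ is a $(k-1)$-colorable member of the class. If $e$ lies on a cycle, then $H'$ is not $(k-1)$-colorable.

First consider all cases except triangle-free planar graphs. Subdivide $e$ once if $k-1$ divides $n/2$, and let $H'$ be the $(k-2)$-th power of the resulting graph. For $k\in\{3,4,5\}$, this power of a path is planar, $K_k$-minor-free and $(k-1)$-colorable, and for $k=3$ it is a path. In this power of a long cycle, any $k-1$ consecutive nodes form a clique. So it is $(k-1)$-colorable only if $k-1$ divides the length of the cycle, which we have excluded.

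For triangle-free planar graphs, replace each node of $H$ by a $5$-cycle on $\mathbb Z_5$. Replace $e$ by the matching $x\leftrightarrow-x$, and every other edge by the matching $x\leftrightarrow x$. A path becomes a cylindrical grid, which is planar, triangle-free and $3$-colorable.

Given a proper coloring $\varphi$ of $H'$ with colors in $\mathbb Z_3$, assign to each directed edge $uv$ the sign $\pm1$ that is congruent to $\varphi(v)-\varphi(u)$. The sum of the signs around a cycle is divisible by three and has the parity of its length. So it is $0$ on $4$-cycles and $\pm3$ on $5$-cycles. Adding up the five $4$-cycles of a matching shows that the sum around $0,1,2,3,4$ changes sign across $e$ and is preserved across all other edges. This is impossible if $e$ lies on a cycle of $H$.

Run the supposed algorithm on $H'$, aborting if it exceeds its resource bounds, and check in $O(1)$ rounds whether it returned a proper $(k-1)$-coloring. The check succeeds with probability at least $2/3$ for one cycle and at most $1/2$ for two cycles. So $O(\log n)$ independent parallel trials distinguish the two cases with high probability in $o(\log n)$ rounds.
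\end{proof}

\section{Tiered Exponentiation}\label{sec:exp}

This section proves Lemma~\ref{lem:exp}. It makes no reference to peeling or coloring.

\subsection{Graph Definitions and Tools}

A walk has positive length, may repeat nodes, and is identified with its reverse. It \emph{avoids} a set if none of its nodes, including its ends, is in the set. Families of walks may contain repetitions. The \emph{load} of a node in a family is its total number of occurrences on the walks of the family.

For $Z\subseteq V$ and $u\notin Z$, let $\proj_r(u,Z)$ be the set of all $z\in Z$ that are joined to $u$ by a path of length at most $r$ with no other node in $Z$. Call $Z$ \emph{$r$-closed} if $|\proj_r(u,Z)|\le\xi^2r$ for all $u\notin Z$. The next lemma is due to Drange et al.\ \cite{DDF16}. We include the proof because the linear dependence on $r$ matters.

\begin{lemma}[Closure]\label{lem:closure}
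For $r\ge1$, every set $Z\subseteq V$ is contained in an $r$-closed set of size at most $2\xi r|Z|$.
\end{lemma}

\begin{proof}
The empty set is $r$-closed, so let $Z\ne\emptyset$. We maintain a collection of disjoint connected sets, each of size at most $\xi r$, starting with the singletons of $Z$. Let $Z'$ be their union. Suppose that $\proj_r(u,Z')$ meets at least $\xi$ of the sets for some $u\notin Z'$. Choose witnessing paths from $u$ to $\xi$ different sets, delete their last nodes, and add the union of what remains as a new set.

After $s$ such steps, contracting the sets gives a minor with $|Z|+s$ nodes and at least $\xi s$ edges. So $\xi s<\xi(|Z|+s)/2$, that is, $s<|Z|$. When the process stops, $Z'$ is $r$-closed and $|Z'|\le|Z|+\xi r|Z|$.
\end{proof}

A subfamily $\cF'\subseteq\cF$ \emph{$f$-represents} $\cF$ if every set of at most $f$ nodes that is avoided by a walk of $\cF$ is also avoided by a walk of $\cF'$. Put $\mu(r)=2^{2\xi^2r}$. To \emph{$r$-prune} a family of walks of length at most $r$, group its walks by their pair of ends and their length. Then replace each group by a subfamily of at most $\mu(r)/r$ walks that $\xi^2r$-represents it.

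\begin{lemma}[Pruning]\label{lem:prune}
Every family of walks of length at most $r$ can be $r$-pruned. Afterwards, at most $\mu(r)$ walks share the same pair of ends. If a walk of the original family avoids an $r$-closed set $Z$, then some retained walk with the same ends and the same length avoids $Z$.
\end{lemma}

\begin{proof}
Let $f=\xi^2r$, and let $\cF'$ be an inclusion-minimal subfamily that $f$-represents a group. By minimality, for each $P\in\cF'$ there is a set $F_P$ of at most $f$ nodes that $P$ avoids and that all other walks of $\cF'$ meet. Bollob\'as's theorem \cite{Bol65} says that a system of set pairs $(A_x,F_x)$ with $|A_x|\le a$ and $|F_x|\le f$, where $A_x\cap F_y=\emptyset$ exactly if $x=y$, has at most $\binom{a+f}{f}$ members. So $|\cF'|\le2^{r+1+f}\le\mu(r)/r$. There are at most $r$ groups for each pair of ends.

Now let $P$ avoid $Z$, and let $u$ be an end of $P$. Then $P$ avoids $\proj_r(u,Z)$, which has at most $f$ nodes. So some retained walk $P'$ of the same group avoids $\proj_r(u,Z)$. If $P'$ met $Z$, then its first node in $Z$, seen from $u$, would belong to $\proj_r(u,Z)$.
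\end{proof}

Given a linear order on $V$, a node $w$ is \emph{weakly $r$-reachable} from $u$ if $w$ is the smallest node of some $u$--$w$ path of length at most $r$, possibly of length zero. Van den Heuvel et al.\ \cite{HOQRS17} proved that every $K_h$-minor-free graph has an order in which at most
\[
\omega(r)=\binom{r+h-2}{h-2}(h-3)(2r+1)=O(r^{h-1})
\]
nodes are weakly $r$-reachable from any node. This order is used only in the following proof.

\begin{lemma}[Small Load Implies Few Walks]\label{lem:load}
Let $T,X\subseteq V$ and $\theta\ge1$. Let $\cP$ be a family of walks of length at most $r$ with both ends in $T$, of which at most $\mu(r)$ share the same pair of ends. Suppose that nodes of $X$ occur only as ends of walks, and that all nodes outside $X$ have load at most $\theta$. Then
\[
|\cP|\le2\mu(r)\,\omega(r)\sqrt\theta\,|T|.
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu(r)$, and fix an order as above. Let $b_w$ be the number of nodes of $T$ from which $w$ is weakly $r$-reachable. Then $\sum_wb_w\le\omega(r)|T|$. Charge each walk to its smallest node $w$, which is weakly $r$-reachable from both ends.

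If $w\in X$, then $w$ is an end of every walk charged to it, so it is charged at most $\mu b_w$ times. If $w\notin X$, it is charged at most $\min\{\theta,\mu b_w^2\}\le\sqrt{\mu\theta}\,b_w$ times. Summing over $w$ proves the bound.
\end{proof}

\subsection{The Algorithm}

\subparagraph*{Parameters.}
Let $a_q=2(2/3)^{q-1}$, and let $Q$ be the least positive integer with $a_Q\le\delta/100$. Put
\[
\eps=a_Q,\qquad\lambda=40Q,\qquad\eta=\frac{\eps}{200\xi^2}.
\]
Let $\gamma$, $B_j$, $n_j$ and $r_j$ be as in Lemma~\ref{lem:exp}, and let $J=O(\log\log n)$ be the largest index with $B_J\le n$. The sets $U_i$ are non-empty, so only indices $i\le J$ occur.

We have $\log B_j\ge\log\log n$. So any fixed polynomial in $\log B_j$ and $\log\log n$ is $B_j^{o(1)}$ as $n\to\infty$, uniformly in $j$. Also, $\mu(r_j)\le B_j^{\eps/100}$. For large $n$ we therefore have $1\le r_j\le r_{j+1}\le2r_j$ and
\begin{equation}\label{eq:slack}
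2(r_i+1)\,\mu(r_i)\,\omega(r_i)\le B_j^{\eps/50}\qquad\text{for all }i\le j.
\end{equation}

\subparagraph*{State.}
The procedure keeps node sets $X_0\supseteq X_1\supseteq\dots\supseteq X_{J+1}$, which only grow. For each \emph{tier} $j\in\{0,\dots,J\}$ it keeps a family $\cP_j$ of walks in $G$ with both ends in $X_j$. Everything is initially empty. The nodes of $X_{j+1}$ are the \emph{hubs} of tier $j$. Stored walks may use nodes that have left the current set $U_i$.

A \emph{chain} of tier $j$ is a concatenation of between $1$ and $16$ walks of $\cP_j$ in which no junction between consecutive walks is in $X_{j+1}$. A walk may be used more than once and in either direction.

The basic step is Algorithm~\ref{alg:sweep}. Walks that move to tier $j+1$ wait in a buffer $\cN_{j+1}$ until the end of the step. We will see that $X_{J+1}$ stays empty, so no walk leaves tier $J$.

\begin{algorithm}[H]
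\caption{$\textsc{Sweep}(i)$. Each line is executed for all tiers $j=i,\dots,J$ in parallel.}\label{alg:sweep}
\begin{algorithmic}[1]
\For{$q=1,\dots,Q$}
\State \emph{Mark} every node whose load in $\cP_j$ exceeds $B_j^{a_q}$, and add it to $X_0,\dots,X_{j+1}$.
\State \emph{Cut} every walk of $\cP_j$ that meets $X_{j+1}$ at its first and its last visit to $X_{j+1}$. The two outer sections replace the walk in $\cP_j$, and the middle section goes to $\cN_{j+1}$. Sections of length zero are dropped.
\State \emph{Prune}: $r_i$-prune $\cP_j$.
\EndFor
\State \emph{Join}: replace $\cP_j$ by the family of all chains of tier $j$ of length at most $r_i$.
\State Move every walk of $\cP_j$ with both ends in $X_{j+1}$ to $\cN_{j+1}$.
\State Move all walks of $\cN_j$ to $\cP_j$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Tiered exponentiation: answering the set $U_i$.}\label{alg:answer}
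\begin{algorithmic}[1]
\If{$i=0$}
\State Set $X_0\gets U_0$, and let $\cP_0$ consist of the edges of $G[U_0]$.
\State Run $\textsc{Sweep}(0)$ $\lceil\log r_0\rceil$ times.
\Else
\State Add $U_i$ to $X_i$.
\State Run $\textsc{Sweep}(i-1)$ $\lceil\log(7\lambda)\rceil$ times, and then discard $\cP_{i-1}$.
\EndIf
\State Run $\textsc{Sweep}(i)$ once. The moment just before this sweep is called \emph{checkpoint $i$}.
\State For $v\in U_i\cap X_{i+1}$, output $S_v=\{v\}$.
\State For $v\in U_i\setminus X_{i+1}$, output $S_v=\{v\}\cup\{w\in U_i\mid\text{some walk of $\cP_i$ has ends $v,w$}\}$.
\end{algorithmic}
\end{algorithm}

The sets $X_j$ remain nested, because $U_i\subseteq U_{i-1}\subseteq X_{i-1}$. Every step preserves the property that walks in $\cP_j$ and $\cN_j$ have both ends in $X_j$. During $\textsc{Sweep}(i)$, all stored walks have length at most $r_i$ and lie in tiers $i,\dots,J$. The whole execution consists of $O(\log\log n)$ sweeps.

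\subsection{Space Bounds}

\begin{lemma}\label{lem:space}
The following statements hold throughout the execution.
\begin{enumerate}
\item For $0\le j\le J$, at most $n_jB_j^{-\eps/6}$ nodes have been marked in tiers $j,\dots,J$ together.
\item $|X_j|\le n_j$ for $0\le j\le J+1$. In particular, $X_{J+1}=\emptyset$.
\item The stored walks, including those in buffers, have total length at most $n$. In each join step, all chains of all tiers, of any length, have total length at most $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 implies statement 2. Indeed, $X_{j+1}$ consists of the nodes marked in tiers $j,\dots,J$ and, once it has been received, the set $U_{j+1}$. Since $\gamma<\eps/6$, we have $n_jB_j^{-\eps/6}\le n_jB_j^{-\gamma}/2=n_{j+1}/2$. Similarly, $X_0$ consists of $U_0$ and all marked nodes.

We prove statements 1 and 3 by induction over the steps. Initially nothing is marked, and the total length is at most $\xi n_0/2\le n/2$. Consider tier $j$ during $\textsc{Sweep}(i)$.

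\emph{The state after iteration $q$.} After the marking step, nodes outside $X_{j+1}$ have load at most $B_j^{a_q}$. Cutting takes place only at nodes of $X_{j+1}$, so neither cutting nor pruning increases these loads. After the cut, nodes of $X_{j+1}$ occur in $\cP_j$ only as ends. So Lemma~\ref{lem:load} applies after the pruning, with $T=X_j$ and $X=X_{j+1}$. A walk has at most $r_i+1$ node occurrences. By \eqref{eq:slack} and statement 2, after iteration $q$,
\begin{equation}\label{eq:totalload}
\text{the sum of all loads in $\cP_j$ is at most }n_jB_j^{a_q/2+\eps/50}.
\end{equation}

\emph{Marking.} In iteration $1$, the sum of all loads is at most $2n$ by statement 3. So at most $2n/B_j^2=2n_j/B_j$ nodes are marked. In iteration $q\ge2$, we apply \eqref{eq:totalload} to iteration $q-1$. As $a_{q-1}/2=3a_q/4$, at most $n_jB_j^{-a_q/4+\eps/50}$ nodes are marked. Both bounds are at most $n_jB_j^{-\eps/5}$, and this quantity decreases with $j$. Over all tiers and all sweeps there are $O((\log\log n)^2)=B_j^{o(1)}$ marking steps. This proves statement 1.

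\emph{Joining.} After iteration $Q$, at most $B_j^\eps$ directed walks of $\cP_j$ start at any given node outside $X_{j+1}$. So there are at most $2|\cP_j|\cdot16B_j^{15\eps}$ chains, each of length at most $16r_i$. By \eqref{eq:totalload}, their total length is at most
\[
512\,r_i\,n_jB_j^{15.52\eps}\le n_jB_j^{16\eps}\le nB_j^{-1/2}\le n/\sqrt{\log n}.
\]
Summed over all tiers and all sweeps, this is at most $n/2$. No other step of a sweep increases the total length. This proves statement 3.
\end{proof}

\subsection{Measure of Progress}

A \emph{route} from $u$ to $v$ is a sequence of stored walks, called its \emph{pieces}, that concatenate to a walk from $u$ to $v$. Its length is the length of that walk. A piece taken from tier $j$ has weight $\lambda^{-j}$, and the \emph{weight} of a route is the sum of the weights of its pieces. Thus the weight drops when pieces are joined and also when they move up.

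\begin{lemma}[One Sweep]\label{lem:sweep}
Let $Z$ be $r_i$-closed. Suppose that, before a call of $\textsc{Sweep}(i)$, we have $u,v\in X_m$ and a route from $u$ to $v$ that avoids $Z$, has length at most $r_i$, and has weight $\Phi$. After the call there is a route from $u$ to $v$ of the same length that avoids $Z$ and has weight at most $\Phi/2+2\lambda^{-m}$.
\end{lemma}

\begin{proof}
We follow the route through the for loop. When a piece is cut, we replace it by its sections. When a piece is pruned, we replace it by a retained walk with the same ends and length that avoids $Z$, using Lemma~\ref{lem:prune}. At the end of the loop, call a piece \emph{staying} if it is in some $\cP_j$, and \emph{rising} if it is in some $\cN_j$. In both cases we say that it has tier $j$ and weight $\lambda^{-j}$. Let $\Phi_{\rm s}$ and $\Phi_{\rm r}$ be the total weights of the staying and the rising pieces.

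Consider an original piece of tier $j$. Its first cut leaves at most two sections in $\cP_j$, each with an end in $X_{j+1}$. Cutting a walk that has an end in $X_{j+1}$ leaves at most one section in $\cP_j$, again with an end in $X_{j+1}$. So the piece never has more than two descendants in $\cP_j$, and it sends at most $2Q$ sections to $\cN_{j+1}$. Therefore
\[
\Phi_{\rm s}\le2\Phi,\qquad\Phi_{\rm r}\le2Q\Phi/\lambda .
\]

A \emph{run} of tier $j$ is a maximal sequence of consecutive staying pieces of tier $j$ whose junctions lie outside $X_{j+1}$. The runs partition the staying pieces. Any at most $16$ consecutive pieces of a run form a chain of length at most $r_i$. After the sweep, this chain is stored in tier $j$ or $j+1$. We build the new route by keeping the rising pieces and replacing each run of $s$ pieces by $\lceil s/16\rceil$ chains. There are three kinds of runs of tier $j$.

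\begin{enumerate}[label=(\roman*)]
\item The run has $s>16$ pieces. Then $\lceil s/16\rceil\le s/8$, so its weight drops by a factor of at least $8$.

\item The run has at most $16$ pieces, and both of its ends are in $X_{j+1}$. It becomes one piece of tier $j+1$, so its weight drops by a factor of at least $\lambda\ge8$.

\item The run has at most $16$ pieces and has an end $x\notin X_{j+1}$. It becomes one piece of weight $\lambda^{-j}$, which we charge as follows.

If this end of the run is an end of the route, then $x\in X_m$ and hence $j\ge m$. Such runs contribute at most $2\lambda^{-m}$ in total.

Otherwise, let $P$ be the adjacent piece beyond $x$, and let $j'$ be its tier. Since $x\in X_{j'}$, we have $j'\le j$. If $P$ is staying, then $j'<j$ by maximality of the run. We charge the run to $P$. The charge is at most the weight of $P$ if $P$ is rising, and at most a $1/\lambda$ fraction of that weight if $P$ is staying. Each piece is charged at most twice.
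\end{enumerate}

The weight of the new route is thus at most
\[
\Phi_{\rm r}+\frac{\Phi_{\rm s}}8+2\Phi_{\rm r}+\frac{2\Phi_{\rm s}}\lambda+2\lambda^{-m}
\le\Bigl(\frac14+\frac{6Q+4}{\lambda}\Bigr)\Phi+2\lambda^{-m}
\le\frac\Phi2+2\lambda^{-m}.\qedhere
\]
\end{proof}

Applying the lemma to $s$ consecutive calls of $\textsc{Sweep}(i)$ gives weight at most
\begin{equation}\label{eq:iterate}
2^{-s}\Phi+4\lambda^{-m}.
\end{equation}

The next lemma is the main invariant. It holds for all closed sets $Z$ at once, so it can be applied to a set that depends on the later execution. Put $\kappa_i=\prod_{j<i}2\xi r_j$.

\begin{lemma}[Invariant]\label{lem:invariant}
For every $r_i$-closed set $Z$ there is a set $Z^*\supseteq Z$ with $|Z^*|\le\kappa_i|Z|$ such that the following holds at checkpoint $i$. For every path in $G[U_i\setminus Z^*]$ of length between $1$ and $r_i$, there is a route with the same ends and the same length that avoids $Z$ and has weight at most $10\lambda^{-i}$.
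\end{lemma}

\begin{proof}
For $i=0$, take $Z^*=Z$. Initially, the edges of the path form a route of weight at most $r_0$, and its ends are in $X_0$. By \eqref{eq:iterate}, after $\lceil\log r_0\rceil$ sweeps there is a suitable route of weight at most $5$.

Assume the statement for $i$, and let $Z$ be given for $i+1$. By Lemma~\ref{lem:closure}, there is an $r_i$-closed set $Z'\supseteq Z$ with $|Z'|\le2\xi r_i|Z|$. Let $Z^*$ be the set that the induction hypothesis provides for $Z'$. Then $|Z^*|\le\kappa_{i+1}|Z|$.

A path in $G[U_{i+1}\setminus Z^*]$ of length at most $r_{i+1}\le2r_i$ splits into at most two paths of length at most $r_i$. Consider one of them. At checkpoint $i$ it has a route that avoids $Z'$ and has weight at most $10\lambda^{-i}$. Its ends are in $U_i\subseteq X_i$, so the next sweep brings the weight to at most $7\lambda^{-i}$ by Lemma~\ref{lem:sweep}.

Then $U_{i+1}$, which contains both ends, is added to $X_{i+1}$, and $\textsc{Sweep}(i)$ is run $\lceil\log(7\lambda)\rceil$ times. By \eqref{eq:iterate} with $m=i+1$, we obtain a route of the same length that avoids $Z'$ and has weight at most $5\lambda^{-i-1}$. This is less than $\lambda^{-i}$. So the route has no piece of tier $i$, and it survives when $\cP_i$ is discarded. Concatenating the at most two routes proves the statement for $i+1$.
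\end{proof}

\subsection{\mpc Details}

\begin{lemma}\label{lem:implement}
A sweep can be implemented deterministically in $O(1)$ low-space \mpc rounds with $O(n)$ global space.
\end{lemma}

\begin{proof}
Each node stores the largest $j$ for which it belongs to $X_j$. Each walk is stored as a record that holds its tier and its $O(\log n)$ nodes. By Lemma~\ref{lem:space}, these records take $O(n)$ words. To sort them, we sort constant-size headers and then move the records to positions computed by prefix sums. All tiers are processed together, with the tier as part of the key. Marking is an aggregation over the node occurrences. Cutting and moving walks need one lookup per occurrence.

For pruning, sort the walks into their groups. Each machine prunes its share of a group by exhaustive search. Only sets of nodes that occur on its own walks matter, and these can be enumerated within its memory. If a group spans several machines, the pruned shares are merged along a tree of fan-in $\lceil n^{\delta/2}\rceil$ and constant depth, and are pruned again at every tree node. A pruned share takes $O(\mu(r_i))=O(n^{\delta/2})$ words, so the inputs of a tree node fit on one machine. The result is a valid pruning, because representation is transitive and is preserved under unions. No level of these trees holds more data than the level before it.

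For joining, list the walks in both directions. Then extend the current chains $15$ times, by pairing each chain that ends at a node $x\notin X_{j+1}$ with the walks that start at $x$. By Lemma~\ref{lem:space}, the output of each step takes $O(n)$ words.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}

\begin{proof}
The round and space bounds follow from Lemma~\ref{lem:implement}, since $U_0$ needs $O(\log\log n)$ sweeps and each later set needs $O(1)$ sweeps. Consider the sweep that follows checkpoint $i$, and let $X$ be the set $X_{i+1}$ at its end.

\emph{Size of the views.} Before the join step, every node outside $X$ has load at most $B_i^\eps$ in $\cP_i$. So a node $v\notin X$ is an end of at most $16B_i^{16\eps}$ chains of tier $i$. The buffer $\cN_i$ is empty, because $i$ is the lowest tier. Hence $|S_v|\le1+16B_i^{16\eps}\le B_i^{\delta/2}$.

\emph{The exceptional set.} The set $U_{i+1}$ has not been received yet, so $X$ consists of nodes marked in tiers $i,\dots,J$. By Lemma~\ref{lem:space}, $|X|\le n_iB_i^{-\eps/6}$. Let $Z\supseteq X$ be the $r_i$-closed set from Lemma~\ref{lem:closure}, and let $Y=Z^*$ be the set from Lemma~\ref{lem:invariant}. Then $|Y|\le\kappa_{i+1}|X|$. Since $\log B_i\ge(1+\gamma)^i$, we have $i=O(\log\log B_i)$, and so
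\[
\log\kappa_{i+1}\le(i+1)\log(2\xi r_i)=O\bigl((\log\log B_i)^2\bigr)=o(\log B_i).
\]
As $\eta<\eps/6$, it follows that $|Y|\le n_iB_i^{-\eta}$.

\emph{Contents of the views.} Let $v\ne w$ be within distance $r_i$ in $G[U_i\setminus Y]$. At checkpoint $i$, they are joined by a route of length at most $r_i$ and weight at most $10\lambda^{-i}$ that avoids $Z$. A piece of tier above $i$ would have its ends in $X\subseteq Z$. So all pieces have tier $i$, and there are at most $10$ of them.

During the sweep, a piece that avoids $Z$ is never cut. By Lemma~\ref{lem:prune}, a pruned piece can be replaced by one with the same ends and length that still avoids $Z$. The join step therefore produces a chain with ends $v$ and $w$. It stays in $\cP_i$, because $v\notin X$. Hence $w\in S_v$.
\end{proof}

\begin{thebibliography}{HOQRS17}

\bibitem[ABBE18]{ABBE18}
P.~Aboulker, M.~Bonamy, N.~Bousquet, and L.~Esperet.
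Distributed coloring in sparse graphs with fewer colors.
In \emph{PODC}, 2018. arXiv:1802.05582.

\bibitem[ASSWZ18]{ASSWZ18}
A.~Andoni, Z.~Song, C.~Stein, Z.~Wang, and P.~Zhong.
Parallel graph connectivity in log diameter rounds.
In \emph{FOCS}, 2018.

\bibitem[BDE{\L}M19]{BDELM19}
S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, and V.~Mirrokni.
Near-optimal massively parallel graph connectivity.
In \emph{FOCS}, 2019.

\bibitem[BE10]{BE10}
L.~Barenboim and M.~Elkin.
Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition.
\emph{Distributed Computing}, 22:363--379, 2010.

\bibitem[Bol65]{Bol65}
B.~Bollob\'as.
On generalized graphs.
\emph{Acta Math. Acad. Sci. Hungar.}, 16:447--452, 1965.

\bibitem[CDP21]{CDP21}
A.~Czumaj, P.~Davies, and M.~Parter.
Component stability in low-space massively parallel computation.
In \emph{PODC}, 2021.

\bibitem[CM19]{CM19}
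S.~Chechik and D.~Mukhtar.
Optimal distributed coloring algorithms for planar graphs in the LOCAL model.
In \emph{SODA}, 2019. arXiv:1804.00137.

\bibitem[CZ23]{CZ23}
Y.-J. Chang and D.~W. Zheng.
Fully scalable massively parallel algorithms for embedded planar graphs.
arXiv:2304.07441, 2023.

\bibitem[DDF$^+$16]{DDF16}
P.~G. Drange, M.~Dregi, F.~V. Fomin, et al.
Kernelization and sparseness: the case of dominating set.
In \emph{STACS}, 2016.

\bibitem[FGG23]{FGG23}
M.~Fischer, J.~Giliberti, and C.~Grunau.
Deterministic massively parallel symmetry breaking for sparse graphs.
In \emph{SPAA}, 2023. arXiv:2301.11205.

\bibitem[GG25]{GG25}
M.~Ghaffari and C.~Grunau.
Density-dependent graph orientation and coloring in scalable MPC.
In \emph{PODC}, 2025. arXiv:2603.10639.

\bibitem[GGJ20]{GGJ20}
M.~Ghaffari, C.~Grunau, and C.~Jin.
Improved MPC algorithms for MIS, matching, and coloring on trees and beyond.
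In \emph{DISC}, 2020.

\bibitem[GKU19]{GKU19}
M.~Ghaffari, F.~Kuhn, and J.~Uitto.
Conditional hardness results for massively parallel computation from distributed lower bounds.
In \emph{FOCS}, 2019.

\bibitem[GLMPU23]{GLMPU23}
C.~Grunau, R.~Latypov, Y.~Maus, S.~Pai, and J.~Uitto.
Conditionally optimal parallel coloring of forests.
In \emph{DISC}, 2023. arXiv:2308.00355.

\bibitem[Goo99]{Goo99}
M.~T. Goodrich.
Communication-efficient parallel sorting.
\emph{SIAM J. Comput.}, 29(2):416--432, 1999.

\bibitem[GSZ11]{GSZ11}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang.
Sorting, searching, and simulation in the MapReduce framework.
In \emph{ISAAC}, 2011.

\bibitem[GX26]{GX26}
Y.~Gu and R.~Xu.
A shorter proof of the linear list Hadwiger conjecture.
arXiv:2610.01946, 2026.

\bibitem[HOQRS17]{HOQRS17}
J.~van~den Heuvel, P.~Ossona~de Mendez, D.~Quiroz, R.~Rabinovich, and S.~Siebertz.
On the generalised colouring numbers of graphs that exclude a fixed minor.
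\emph{European J. Combin.}, 66:129--144, 2017.

\bibitem[HT22]{HT22}
J.~Holm and J.~T\v{e}tek.
Massively parallel computation on embedded planar graphs.
arXiv:2204.09035, 2022.

\bibitem[KSV10]{KSV10}
H.~Karloff, S.~Suri, and S.~Vassilvitskii.
A model of computation for MapReduce.
In \emph{SODA}, 2010.

\bibitem[Lin92]{Lin92}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM J. Comput.}, 21(1):193--201, 1992.

\bibitem[LU21]{LU21}
R.~Latypov and J.~Uitto.
Coloring trees in massively parallel computation.
arXiv:2105.13980, 2021.

\bibitem[LW10]{LW10}
C.~Lenzen and R.~Wattenhofer.
Brief announcement: Exponential speed-up of local algorithms using non-local communication.
In \emph{PODC}, 2010.

\bibitem[Mad67]{Mad67}
W.~Mader.
Homomorphieeigenschaften und mittlere Kantendichte von Graphen.
\emph{Math. Ann.}, 174:265--268, 1967.

\bibitem[Mon85]{Mon85}
B.~Monien.
How to find long paths efficiently.
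\emph{Annals of Discrete Mathematics}, 25:239--254, 1985.

\bibitem[MPS26]{MPS26}
S.~Mitrovi\'c, T.~Pan, and W.-H. Sheu.
Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications.
arXiv:2608.10135, 2026.

\bibitem[MPT22]{MPT22}
B.~Moore, L.~Postle, and L.~Turner.
Local Hadwiger's conjecture.
arXiv:2203.06718, 2022.

\bibitem[Ope26]{OAI26}
OpenAI.
A linear list-coloring bound in terms of the Hadwiger number.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Pos19]{Pos19}
L.~Postle.
Linear-time and efficient distributed algorithms for list coloring graphs on surfaces.
In \emph{FOCS}, 2019. arXiv:1904.03723.

\bibitem[\v{S}kr98]{Skr98}
R.~\v{S}krekovski.
Choosability of $K_5$-minor-free graphs.
\emph{Discrete Math.}, 190:223--226, 1998.

\bibitem[Tho94]{Tho94}
C.~Thomassen.
Every planar graph is 5-choosable.
\emph{J. Combin. Theory Ser. B}, 62:180--181, 1994.

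\bibitem[Tho95]{Tho95}
C.~Thomassen.
3-list-coloring planar graphs of girth 5.
\emph{J. Combin. Theory Ser. B}, 64:101--107, 1995.

\end{thebibliography}

\end{document}
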